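\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}

\title{On Optimal Control of Drawdown:\\ A Short Proof and a Constant-Gain Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \emph{drawdown limit} requires wealth to stay above a fixed fraction of its
running peak. For a finite horizon, compactly supported independent returns,
and a market in which every nonzero position can lose money, Hsieh (2026)
showed that a one-dimensional Bellman recursion gives the largest expected
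terminal wealth under such a limit, and that a Borel state feedback attains it.
We give a shorter, self-contained proof under the same hypotheses. The value
function and the optimal feedback arise together, as the lexicographically
largest point of a compact set, so neither Berge's theorem nor the measurable
maximum theorem is needed. When the support and the conditional mean of the
returns are constant, we also reduce Hsieh's comparison with linear
time-invariant (LTI) feedback to a geometric sum. This argument needs no
independence and proves more: one constant multiple of the drawdown cushion does
at least as well as every LTI policy obeying the limit. It does strictly better
if there are at least two stages and the LTI policy has positive expected
one-stage net return.
\end{abstract}

\section{Introduction}

An investor under a \emph{drawdown limit} may never lose more than a fraction
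$d_{\max}$ of the highest account value reached so far. We consider the problem
of maximizing expected terminal wealth when this limit must hold on every
supported return path.

\citet{H26} solves this problem for several assets with proportional costs and
compact return supports. Provided that every nonzero position can lose money,
the safe actions are exactly the products of the \emph{cushion}, which is the
excess of wealth over its floor, with the points of a compact set. His main
result, Theorem~4.4, states that for independent returns a Bellman recursion in
one variable yields the optimal value and an optimal Borel feedback. He then
compares this feedback with the linear time-invariant (LTI) laws $u(k)=KV(k)$.
Our purpose is to prove these results more simply.

\subsection{Drawdown Control and Related Work}

Investing in proportion to the cushion is the continuous-time solution of
\citet{GZ93}. In discrete time, \citet{HB17a} characterized the safe actions for
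box supports, and \citet{HH23} treated long-run growth by dynamic programming.
\citet{HB17b} compared cushion-based and LTI policies at equal \emph{expected}
drawdown, which is a different constraint from the pathwise one studied here.

The only earlier proof of the optimality theorem known to us is that of
\citet{H26}. It first proves continuity of the value functions by dominated
convergence and Berge's theorem. A second induction identifies them with the
values of the continuation problems. The measurable maximum theorem then
supplies a feedback, and a third induction shows that it is optimal. For the LTI
comparison, the LTI law is extended to a policy that is safe at all states. That
policy is modified at the last stage, and the gain is shown to be positive on an
event of positive probability.

The general ideas used below are classical. Selecting a point by optimizing one
coordinate after another goes back to \citet{F62}. Verification by a
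supermartingale is the method of \citet{DS65}. Upper semicontinuity is a
standard setting for dynamic programming, and \citet{F74} obtains optimal Borel
strategies in it for general compact models. We borrow these ideas but invoke
none of the corresponding theorems.

\subsection{Contributions}

We prove the optimality theorem in two steps (Theorem~\ref{thm:main}). A single
lemma on projections of compact sets gives regularity of the value function,
attainment, and measurability of the feedback at once. A single
conditional-expectation inequality then gives both the upper bound and its
attainment, without optimizing over continuation policies. The description of
the safe actions on which this rests is proved in Theorem~\ref{thm:safe}; there
we only condense Hsieh's argument.

For the LTI comparison, which assumes constant support and conditional mean, we
take a different route (Theorem~\ref{thm:lti}). A new peak can shrink the
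cushion by at most the factor $d_{\max}$. This gives an explicit lower bound for
the return of a constant-gain policy, and the bound is at least the return of
every feasible LTI policy. Thus a constant gain already achieves the
improvement, as \citet[Section~6]{H26} observed numerically for two horizons.

\emph{Notation.} For $u\in\R^m$, $|u|$ is the vector of absolute values and
$\|u\|$ is the Euclidean norm. A real function $f$ is \emph{upper
semicontinuous} (u.s.c.) if every set $\{f\ge t\}$ is closed.

\section{Preliminaries}

Fix a horizon $N\ge1$ and a limit $d_{\max}\in[0,1)$. Put $a:=1-d_{\max}$ and
$I:=[a,1]$.

\subsection{Return Model}

For $k=0,\dots,N-1$, the return vector $X(k)$ lies almost surely in a nonempty
compact set $\X_k\subset\R^m$. A path is \emph{supported} if it lies in
$\X_0\times\dots\times\X_{N-1}$. Let $\F_k:=\sigma(X(0),\dots,X(k-1))$. Given
cost rates $\varepsilon\in[0,\infty)^m$, the net payoff and the worst-case loss
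of a position $u$ are
\[
g(u,x):=u^\top x-\varepsilon^\top|u|,
\qquad
h_k(u):=\max_{x\in\X_k}\{-g(u,x)\}.
\]
Both are Lipschitz and positively homogeneous in $u$. Set
$\Gamma_k:=\{\gamma\in\R^m:h_k(\gamma)\le1\}$, which contains $0$. Each result
will state which of the following assumptions it uses.
\begin{itemize}
\item[(A1)] $h_k(u)>0$ for all $u\ne0$ and all $k$.
\item[(A2)] $X(k)$ is independent of $\F_k$ for all $k$.
\item[(A3)] $\X_k=\X$ and $\E[X(k)\mid\F_k]=\mu$ for all $k$, for a fixed set
$\X$ and a fixed vector $\mu$.
\end{itemize}

\subsection{Account Dynamics and Policies}

A \emph{causal policy} $\pi$ chooses $u(k)$ as a Borel function of the returns
before stage $k$. The account value and its running peak obey
\[
V(k+1)=V(k)+g(u(k),X(k)),
\qquad
V_{\max}(k+1)=\max\{V_{\max}(k),V(k+1)\}.
\]
By default $V(0)=V_{\max}(0)=V_0>0$, and the overall return is
$R_\pi:=V_\pi(N)/V_0-1$. We write $\E_k^{v,w}$ when the system starts instead at
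stage $k$ from $(V(k),V_{\max}(k))=(v,w)$. The drawdown limit requires the state
to remain in
\[
\mathcal S:=\{(v,w):w>0,\ aw\le v\le w\}.
\]
The \emph{normalized state} and the \emph{cushion} are
\[
z(k):=\frac{V(k)}{V_{\max}(k)},
\qquad
C(k):=V(k)-aV_{\max}(k)=V_{\max}(k)\,(z(k)-a).
\]
In the notation of \citet{H26}, $C(k)=M(k)V(k)$ and
$h_k(u)=\sigma_{\X_k}(-u)+\varepsilon^\top|u|$.

\section{Robustly Safe Actions}

\begin{definition}[Safety]
An action is \emph{safe} at stage $k$ and state $(v,w)\in\mathcal S$ if the next
state lies in $\mathcal S$ for every $x\in\X_k$. A causal policy is
\emph{robustly safe} if it prescribes safe actions at all stages and all states
of $\mathcal S$. It is \emph{path-safe} from a given starting point if the state
stays in $\mathcal S$ along every supported path.
\end{definition}

Robustly safe policies are path-safe from every starting point in $\mathcal S$.
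Path-safe policies keep wealth positive, so they are admissible in the sense of
\citet{H26}. The next result contains his Theorems~3.2 and~3.7.

\begin{theorem}[Invariance and Factorization]\label{thm:safe}
An action $u$ is safe at stage $k$ and state $(v,w)\in\mathcal S$ if and only if
$h_k(u)\le v-aw$. If $h_k$ is positive away from $0$, then $\Gamma_k$ is compact
and
\begin{equation}\label{eq:factor}
\{u:h_k(u)\le c\}=c\,\Gamma_k\qquad\text{for every }c\ge0.
\end{equation}
\end{theorem}

\begin{proof}
Let $v^+=v+g(u,x)$. The next state lies in $\mathcal S$ exactly when
$v^+\ge aw$ and $v^+\ge av^+$. The first inequality makes $v^+$ positive and so
implies the second. It holds for all $x\in\X_k$ exactly when $h_k(u)\le v-aw$.

If $h_k$ is positive away from $0$, then $h_k(u)\ge\eta\|u\|$, where $\eta>0$ is
its minimum on the unit sphere. Hence the closed set $\Gamma_k$ is bounded, and
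\eqref{eq:factor} holds for $c=0$. For $c>0$ it is homogeneity.
\end{proof}

\section{Optimal Safe Control}

\subsection{The Reduced Bellman Recursion}

For $(z,\gamma,x)\in I\times\Gamma_k\times\X_k$, put $y:=z+(z-a)g(\gamma,x)$.
This is the next account value in units of the current peak, and $y\ge a$
because $g(\gamma,x)\ge-1$. In these units the next peak is $\max\{1,y\}$, so
the next normalized state is $\min\{1,y\}\in I$. The recursion of \citet{H26}
starts from $J_N(z):=z$ and reads
\begin{equation}\label{eq:bellman}
\begin{aligned}
f_k(z,\gamma,x)&:=\max\{1,y\}\,J_{k+1}(\min\{1,y\}),\\
Q_k(z,\gamma)&:=\E[f_k(z,\gamma,X(k))],\\
J_k(z)&:=\sup_{\gamma\in\Gamma_k}Q_k(z,\gamma).
\end{aligned}
\end{equation}

\subsection{Selection and Optimality}

\begin{lemma}[Lexicographic Maximum]\label{lem:lex}
Let $G\subset I\times\R^n$ be compact, with every section
$G_z:=\{\xi:(z,\xi)\in G\}$ nonempty. Let $\ell(z)$ be the point of $G_z$
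obtained by maximizing $\xi_1$, then $\xi_2$ among the maximizers, and so on.
Then $\ell_1$ is u.s.c.\ and $\ell$ is Borel.
\end{lemma}

\begin{proof}
Fix $i$ and $t\in\R$. The projection $P$ of $\{(z,\xi)\in G:\xi_i\ge t\}$ onto
the coordinates $(z,\xi_1,\dots,\xi_{i-1})$ is compact, and by construction
\[
\ell_i(z)\ge t\iff(z,\ell_1(z),\dots,\ell_{i-1}(z))\in P.
\]
For $i=1$ this says that $\{\ell_1\ge t\}$ is closed. By induction on $i$, it
shows that each $\ell_i$ is Borel.
\end{proof}

\begin{theorem}[Bellman Optimality]\label{thm:main}
Assume {\rm(A1)} and {\rm(A2)}. The recursion \eqref{eq:bellman} is well defined,
and for each $k<N$ there is a Borel map $\gamma_k^\star:I\to\Gamma_k$ with
$Q_k(z,\gamma_k^\star(z))=J_k(z)$ for all $z\in I$. The feedback
$u(k)=C(k)\gamma_k^\star(z(k))$ defines a robustly safe causal policy
$\pi^\star$. For all $0\le k\le N$, all $(v,w)\in\mathcal S$, and every policy
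$\pi$ that is path-safe from $(v,w)$ at stage $k$,
\begin{equation}\label{eq:value}
\E_k^{v,w}[V_\pi(N)]\le wJ_k(v/w)=\E_k^{v,w}[V_{\pi^\star}(N)].
\end{equation}
In particular, $wJ_k(v/w)$ is the maximum of $\E_k^{v,w}[V_\pi(N)]$ over
robustly safe policies, and $\E[R_{\pi^\star}]=J_0(1)-1$.
\end{theorem}

\begin{proof}
\emph{Step 1: Construction.} Suppose that $J_{k+1}$ is nonnegative, bounded and
u.s.c., as $J_N$ is. Then $f_k$ has the same three properties, because $y$ is
continuous on the compact set $I\times\Gamma_k\times\X_k$. So does $Q_k$, by
Fatou's lemma for upper limits of bounded functions. Therefore
\[
G:=\{(z,t,\gamma)\in I\times\R\times\Gamma_k:\ 0\le t\le Q_k(z,\gamma)\}
\]
is compact, and each section $G_z$ contains $(0,0)$. The first coordinate of
$\ell(z)$ is $J_k(z)$, and the remaining coordinates form a maximizer
$\gamma_k^\star(z)$ of $Q_k(z,\cdot)$. By Lemma~\ref{lem:lex}, $\gamma_k^\star$
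is Borel and $J_k$ is u.s.c. Since $J_k$ is also nonnegative and bounded, the
construction continues down to $k=0$. The policy $\pi^\star$ is causal because
the maps $\gamma_k^\star$ are Borel, and robustly safe by
Theorem~\ref{thm:safe}.

\emph{Step 2: Verification.} Run a path-safe policy from $(v,w)$ at stage $k$,
and put
\[
Y(j):=V_{\max}(j)\,J_j(z(j))\ge0,\qquad k\le j\le N.
\]
Fix $j<N$ and a supported history of the returns before stage $j$. The action
taken there is safe, so by Theorem~\ref{thm:safe} it equals $C(j)\gamma$ for
some $\gamma\in\Gamma_j$. By homogeneity of $g$,
$Y(j+1)=V_{\max}(j)f_j(z(j),\gamma,X(j))$. By (A2), conditioning on $\F_j$
amounts to integrating over $X(j)$ with the history held fixed. Hence
\[
\E[Y(j+1)\mid\F_j]=V_{\max}(j)\,Q_j(z(j),\gamma)\le Y(j),
\]
with equality under $\pi^\star$. Since $Y(k)=wJ_k(v/w)$ and $Y(N)=V(N)$, taking
expectations gives \eqref{eq:value}.
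\end{proof}

\begin{remark}[Measurability and Continuity]
In Step~2, $\gamma$ serves only to bound an integral at one fixed history, so it
need not depend measurably on the history. Continuity of $J_k$, which is proved
in \citet[Lemma~4.3]{H26}, is not needed either. It can be recovered by
induction from uniform continuity of $f_k$, since
$|J_k(z)-J_k(z')|\le\sup_{\gamma,x}|f_k(z,\gamma,x)-f_k(z',\gamma,x)|$.
\end{remark}

\section{Comparison with LTI Feedback}

In this section we assume (A3), write $h$ and $\Gamma$ for $h_k$ and $\Gamma_k$,
and put $\theta:=1-a^{1/N}\in[0,1)$.

\subsection{The LTI Benchmark}

A gain $K$ is admissible if $h(K)\le1$. The law $u(k)=KV(k)$ then multiplies
wealth at each stage by $1+g(K,X(k))\ge1-h(K)\ge0$. Since $g$ is affine in $x$,
this factor has conditional mean $1+g(K,\mu)\ge0$, and the return $R_K$
satisfies
\begin{equation}\label{eq:ltireturn}
\E[R_K]=(1+g(K,\mu))^N-1.
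\end{equation}
As noted in \citet[Proposition~5.1]{H26}, the law is path-safe exactly when
$h(K)\le\theta$. Indeed, in that case $V(k)\ge a^{(k-i)/N}V(i)\ge aV(i)$ for
$i\le k$. Otherwise, repeating a worst return gives $V(N)=(1-h(K))^NV_0<aV_0$.

\subsection{Outperformance by a Constant Gain}

Under (A1), let $\gamma^\circ$ maximize $g(\cdot,\mu)$ over the compact set
$\Gamma$, and put $\rho:=g(\gamma^\circ,\mu)\ge0$. The policy $\pi^\circ$ given
by $u(k)=C(k)\gamma^\circ$ is robustly safe by Theorem~\ref{thm:safe}. Define
\[
T_n:=\rho\,d_{\max}\sum_{k=0}^{n-1}\bigl[d_{\max}(1+\rho)\bigr]^k .
\]
The following result contains Theorem~5.3 of \citet{H26}.

\begin{theorem}[Constant-Gain Improvement]\label{thm:lti}
Assume {\rm(A1)} and {\rm(A3)}. For every $K$ with $h(K)\le\theta$,
\[
\E[R_{\pi^\circ}]\ge T_N\ge\E[R_K].
\]
For $N\ge2$, the second inequality is strict whenever $\rho\,d_{\max}>0$, and in
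particular whenever $K^\top\mu-\varepsilon^\top|K|>0$. If {\rm(A2)} also holds,
then $J_0(1)-1=\E[R_{\pi^\star}]\ge\E[R_{\pi^\circ}]$.
\end{theorem}

\begin{proof}
Write $\delta:=d_{\max}$ and $s:=1+\rho$.

\emph{The first inequality.} Under $\pi^\circ$, the excess of the new wealth
over the old floor is
\[
B:=V(k+1)-aV_{\max}(k)=C(k)\bigl(1+g(\gamma^\circ,X(k))\bigr).
\]
Since $0\le B\le V(k+1)$, we have $C(k+1)=\min\{B,\delta V(k+1)\}\ge\delta B$.
Thus $\E[C(k+1)]\ge\delta s\,\E[C(k)]$, and $C(0)=\delta V_0$. Summing
$\E[V(k+1)-V(k)]=\rho\,\E[C(k)]$ over $k$ gives $\E[R_{\pi^\circ}]\ge T_N$.

\emph{The second inequality.} By \eqref{eq:factor}, $K\in\theta\Gamma$, so
$g(K,\mu)\le\theta\rho$. With $p:=1+\theta\rho\ge1$, formula
\eqref{eq:ltireturn} gives $\E[R_K]\le p^N-1$. Let $q:=1-\theta>0$, so that
$p-q=s(1-q)$. For $1\le n\le N$,
\begin{equation}\label{eq:geom}
p^n-q^n=s(1-q)\sum_{i=0}^{n-1}q^ip^{\,n-1-i}\le sp^{\,n-1}(1-q^n).
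\end{equation}
Subtracting $1-q^n$, and using $1-q^n\le1-q^N=\delta$, we obtain
\[
p^n-1\le\delta\,(sp^{\,n-1}-1),
\qquad\text{whereas}\qquad
T_n=\delta\,\bigl(s(1+T_{n-1})-1\bigr).
\]
Induction from $T_0=0$ gives $p^n-1\le T_n$ for all $n\le N$.

If $\rho\delta>0$, then $p>1$, so \eqref{eq:geom} is strict for $n=N\ge2$, and
$p^N-1<T_N$. The condition $g(K,\mu)>0$ forces $\theta\rho>0$, and hence
$\rho\delta>0$. The last assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Numerical Illustration}

Take one asset with no costs and independent returns equal to $1$ with
probability $0.6$ and $-1$ otherwise. Let $N=2$ and $d_{\max}=0.75$. Then
$\Gamma=[-1,1]$, $\gamma^\circ=1$, $\rho=0.2$ and $\theta=0.5$. The best
path-safe LTI gain is $K=0.5$, with expected return $0.21$, while $T_2=0.285$.
Under $\pi^\circ$, the cushion moves from $0.75V_0$ to $1.3125V_0$ after a gain
and to $0$ after a loss. Hence
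$\E[R_{\pi^\circ}]=0.2\,(0.75+0.6\cdot1.3125)=0.3075$.

\section{Conclusion}

Under its original hypotheses, the optimality theorem for robust drawdown
control follows from one lexicographic maximization and one supermartingale
inequality. The comparison with LTI feedback needs no dynamic programming. Under
(A1) and (A3), it follows from a geometric sum and already holds for a constant
gain found by a one-stage optimization.

\end{document}
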